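\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\rk}{rk}


\title{Statistical Distances for $M^\natural$-Log-Concave Measures on the Discrete Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We compare statistical distances, uniformly in the dimension, for probability measures on $\{0,1\}^n$ whose logarithm is $M^\natural$-concave. This class contains the uniform measure on the bases of every matroid. For every $\eps>0$ there is $k$ such that, up to an additive error $\eps n$, the Wasserstein distance between two such measures is comparable to a sum of L\'evy-Prokhorov distances between marginals on at most $k$ coordinates. Hence marginals of bounded size determine the entropy up to $\eps n$, and $O_\eps(\log n)$ samples determine the measure up to Wasserstein distance $\eps n$. The comparison fails if the generating polynomials are only assumed to be strongly log-concave. The method also shows that the entropy of spanning forests, and the free energy of the random-cluster model with $0<q\leq 1$, converge along Benjamini-Schramm convergent graph sequences of bounded degree.
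\end{abstract}

\section{Introduction}

Under a convexity assumption, weak notions of closeness between probability measures often imply strong ones. Meckes and Meckes \cite{MM} proved inequalities of this kind for isotropic log-concave measures on $\R^n$, with constants depending on $n$ (see also \cite{CG}). Marsiglietti and Pandey \cite{MP} treated log-concave measures on $\Z$. With constants depending on moments, they bound the Wasserstein distance in terms of the L\'evy-Prokhorov distance and, for suitable reference measures, the Kullback-Leibler divergence in terms of the total variation distance.

The purpose of this article is to prove such comparisons in high dimension, with constants that do not depend on the dimension. We use the notion of concavity from discrete convex analysis \cite{Mur}. Let $e_1,\dots,e_n$ be the standard basis and $e_0=0$. A function $V\colon\Z^n\to\R\cup\{-\infty\}$ is \emph{$M^\natural$-concave} if, whenever $V(x)$ and $V(y)$ are finite and $x_i>y_i$, there is $j$, with $j=0$ or $x_j<y_j$, such that
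\begin{equation}\label{exchange}
V(x)+V(y)\leq V(x-e_i+e_j)+V(y+e_i-e_j).
\end{equation}
A probability measure is \emph{$M^\natural$-log-concave} if the logarithm of its mass function is $M^\natural$-concave. On $\Z$ this is the log-concavity of \cite{MP}. We denote by $\M_n$ the set of $M^\natural$-log-concave probability measures supported in $\{0,1\}^n$, and we identify points of the cube with subsets of $[n]=\{1,\dots,n\}$.

The class $\M_n$ contains the uniform measures on the bases, on the independent sets and on the spanning sets of any matroid on $[n]$. It also contains the random-cluster measures $\mu(S)\propto v^{|S|}q^{-\rk(S)}$, where $v>0$, $0<q\leq 1$ and $\rk$ is a matroid rank function. Its members need not have negatively correlated coordinates (see \cite{HSW}).

We write $|\cdot|_1$, $|\cdot|$ and $|\cdot|_\infty$ for the $\ell^1$, Euclidean and supremum norms. The following distances between measures on $\{0,1\}^n$ will be used.

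\begin{enumerate}

\item Since distinct points of the cube are at distance at least $1$, the L\'evy-Prokhorov distance is
$$ d_{LP}(\mu,\nu)=\max_A|\mu(A)-\nu(A)|, $$
which is half of the total variation distance as normalized in \cite{MP}.

\item In high dimension $d_{LP}$ is a strong distance, whereas weak convergence on the infinite cube only involves finitely many coordinates at a time. Let $\mu_S$ be the marginal of $\mu$ on $S\subset[n]$. Our weak distance of order $k$ is
$$ d_k(\mu,\nu)=\max\sum_{l}d_{LP}(\mu_{S_l},\nu_{S_l}), $$
the maximum being over families of disjoint sets $S_l\subset[n]$ with $|S_l|\leq k$. In particular, $d_k\leq\delta n$ if all marginals on at most $k$ coordinates are $\delta$-close.

\item The Wasserstein distance is
$$ W_1(\mu,\nu)=\min\E|X-X'|_1, $$
the minimum being over couplings $(X,X')$ of $\mu$ and $\nu$. The ratio $W_1/n$ is Ornstein's $\bar d$-distance.

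\item The Kullback-Leibler divergence is $D(\mu\|\nu)=\sum_x\mu(x)\log(\mu(x)/\nu(x))$. The Shannon entropy of $\mu$ is denoted by $H(\mu)$.

\end{enumerate}

For arbitrary measures, the coupling inequality and Fano's inequality give
\begin{equation}\label{known}
d_k(\mu,\nu)\leq W_1(\mu,\nu),\qquad |H(\mu)-H(\nu)|\leq n\,h_2\left(\frac{W_1(\mu,\nu)}{n}\right),
\end{equation}
where $h_2$ is the binary entropy function. The first inequality has no converse in general, because a $k$-wise independent distribution can have polynomially small support. Our main result, Theorem \ref{main}, is a converse on $\M_n$: for every $\eps>0$ there is $k$, independent of $n$, such that
$$ W_1(\mu,\nu)\leq k\,d_k(\mu,\nu)+\eps n. $$
The proof gives a very large value of $k$, which we do not try to optimize.

The closest results we know of concern negatively dependent measures. Lyons \cite{Ly} proved that the entropy of the uniform spanning tree is continuous under local convergence of graphs, and M\'esz\'aros \cite{Me} extended this to tight sequences of determinantal measures. Lyons and Thom \cite{LT} bounded the $\bar d$-distance between determinantal measures in terms of their kernels. A recent preprint \cite{OA} shows that invariant strongly Rayleigh processes are factors of i.i.d.\ processes. A general matroid provides neither a kernel nor negative dependence. The log-concavity of its generating polynomial \cite{AOV}, \cite{BH} is available, but Theorem \ref{counter} shows that this property is not sufficient.

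The additional ingredient is Lemma \ref{smoothing}. It approximates an $M^\natural$-concave function by a random $M^\natural$-concave function whose discrete gradient is almost deterministic, and whose mean gradient is Lipschitz in $\ell^1$. This brings Friedgut's junta argument \cite{Fr} within reach.

Section \ref{2} contains this approximation and the other tools. Section \ref{3} contains the comparison of distances, its consequences, the counterexample, and an application to graph sequences.

\section{Preliminaries}\label{2}

For a measure $\mu$ on $\{0,1\}^n$, let $\bar\mu$ be its mean and $F_\mu(z)=\sum_x\mu(x)z^x$ its generating polynomial. For $y\in\R^n$, let $\mu^y(x)\propto\mu(x)e^{y\cdot x}$ be the tilted probability measure. We begin with the facts about $M^\natural$-concavity that we take from the literature.

\begin{lemma}[\cite{Mur}, \cite{BH}]\label{cited}
\begin{enumerate}
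\item[(a)] $M^\natural$-concavity is preserved by adding an affine function and by restricting to a box. If $V$ is $M^\natural$-concave with finite nonempty domain and $\beta>0$, then $x\mapsto\max_z(V(z)-\beta|x-z|_1)$ is $M^\natural$-concave.
\item[(b)] If $\mu\in\M_n$, then $F_\mu$ is log-concave on $(0,\infty)^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is in \cite[Chapter 6]{Mur}, the last assertion being a case of the convolution theorem. For (b), let $N\geq n+2$. The function $(x,N-|x|_1)\mapsto\log\mu(x)$ is $M$-concave. By \cite[Theorem 3.14]{BH}, the polynomial
\begin{equation}\label{PN}
P_N(z,z_0)=\sum_x\mu(x)z^x\frac{z_0^{N-|x|_1}}{(N-|x|_1)!}
\end{equation}
is Lorentzian, hence log-concave on the positive orthant \cite[Theorem 2.30]{BH}. Finally, $N!\,N^{-N}P_N(z,N)\to F_\mu(z)$ as $N\to\infty$.
\end{proof}

Put $\ell(a,b)=a\log(a/b)-a+b$. The next lemma is a form of spectral and entropic independence \cite{AJKPV}.

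\begin{lemma}\label{indep}
If $\pi\in\M_n$, then $\Cov(\pi)\preceq I$, and every probability measure $\rho$ on the cube satisfies
$$ \frac12|\bar\rho-\bar\pi|^2\leq\sum_i\ell(\bar\rho_i,\bar\pi_i)\leq D(\rho\|\pi). $$
\end{lemma}

\begin{proof}
The Hessian of $\log F_\pi$ at $\one=(1,\dots,1)$ is $\Cov(\pi)-\mathrm{diag}(\bar\pi)$, which gives the first claim. By the variational formula for $D$ and the concavity of $\log F_\pi$,
$$ D(\rho\|\pi)\geq\sum_i\bar\rho_i\log z_i-\log F_\pi(z)\geq\sum_i\big(\bar\rho_i\log z_i-\bar\pi_i(z_i-1)\big). $$
Take the supremum over $z\in(0,\infty)^n$, and note that $\ell(a,b)\geq(a-b)^2/2$ on $[0,1]^2$.
\end{proof}

For $\mu\in\M_n$, let $m(y)$ be the mean of $\mu^y$. The Jacobian of $m$ is $\Cov(\mu^y)$, so
\begin{equation}\label{l2}
|m(y)-m(y')|\leq|y-y'|.
\end{equation}

If $\rho$ has full support, let $c_i^\rho(x)$ be the conditional probability under $\rho$ that $x_i=1$ given the other coordinates. With $\logit a=\log(a/(1-a))$, define
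$$ \mathcal I(\rho\|\pi)=\sum_i\E_\rho\big[(c_i^\rho-c_i^\pi)(\logit c_i^\rho-\logit c_i^\pi)\big]. $$
We need a modified logarithmic Sobolev inequality that tolerates a perturbation of the reference measure. Inequality \eqref{wu} below is an analogue of Wu's inequality \cite{Wu}, and its proof follows the entropy conservation method of Chen and Eldan \cite{CE} (see also \cite{CGM}, \cite{CW}).

\begin{lemma}\label{mlsi}
Let $\rho,\pi,\tilde\pi$ have full support, with $\pi\in\M_n$. Assume that all $c_i^\pi$ and $c_i^{\tilde\pi}$ take values in $[\kappa,1-\kappa]$, where $\kappa>0$. Then, for a constant $C_\kappa$ depending only on $\kappa$,
$$ D(\rho\|\pi)\leq C_\kappa\Big(\mathcal I(\rho\|\tilde\pi)+\sum_i\E_\rho\big[(c_i^\pi-c_i^{\tilde\pi})^2\big]\Big). $$
\end{lemma}

\begin{proof}
Delete each element of a random set independently with probability $t$. Under $\rho$, the remaining set equals $S$ with probability $(1-t)^{|S|}g_S$, where $g_S=\sum_{A\supset S}\rho(A)t^{|A\setminus S|}$. Define $f_S$ in the same way from $\pi$, and let
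$$ u(t)=D(\rho\|\pi)-\sum_S(1-t)^{|S|}g_S\log\frac{g_S}{f_S}. $$
Then $u(0)=0$ and $u(1)=D(\rho\|\pi)$. Since $g_S'=\sum_{i\notin S}g_{S\cup i}$, and likewise for $f_S$,
$$ u'(t)=\sum_S(1-t)^{|S|}g_S\sum_{i\notin S}\ell\Big(\frac{g_{S\cup i}}{g_S},\frac{f_{S\cup i}}{f_S}\Big). $$
By the chain rule, $u(t)$ is the average divergence between the conditional laws of the original set given $S$. Under these laws, an element $i\notin S$ is present with probabilities $tg_{S\cup i}/g_S$ and $tf_{S\cup i}/f_S$. The second law belongs to $\M_n$ by Lemma \ref{cited}. Lemma \ref{indep} and the homogeneity of $\ell$ thus give $tu'(t)\leq u(t)$. Hence $u(t)/t$ is nonincreasing and $u(1)\leq u'(0)$, that is,
\begin{equation}\label{wu}
D(\rho\|\pi)\leq\sum_i\E_\rho\big[\Psi(c_i^\rho,c_i^\pi)\big],\qquad\Psi(a,b)=\ell\Big(a,\frac{(1-a)b}{1-b}\Big).
\end{equation}

Let $b,\tilde b\in[\kappa,1-\kappa]$ and $J=(a-\tilde b)(\logit a-\logit\tilde b)\geq4(a-\tilde b)^2$. It remains to check that $\Psi(a,b)\leq C_\kappa(J+(b-\tilde b)^2)$. If $a\leq1-\kappa/2$, the bound $\ell(a,s)\leq(a-s)^2/s$ gives $\Psi(a,b)\leq2\kappa^{-4}(a-b)^2$, which is enough. If $a>1-\kappa/2$, then $\Psi(a,b)\leq\log\frac{\kappa}{1-a}+C'_\kappa$, while $J\geq\frac\kappa2\log\frac{\kappa}{1-a}\geq\frac\kappa2\log2$.
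\end{proof}

We come to the main tool. For a function $U$ on the cube, let $\partial_iU(x)$ be its value at $x$ with $x_i$ set to $1$, minus its value with $x_i$ set to $0$. Fix $\mu\in\M_n$, $V=\log\mu$ and $\beta,\sigma>0$. Let $w\in\R^n$ have independent coordinates with density $f(a)=e^{-|a|/\sigma}/(2\sigma)$. For $x\in\{0,1\}^n$, define
$$ V_w(x)=\max_{z\in\{0,1\}^n}\big(V(z)+w\cdot z-\beta|x-z|_1\big),\qquad\widetilde V(x)=\E[V_w(x)]. $$
Smoothing a maximum by random linear terms is a familiar device (see, e.g., \cite{PY}). Here the exchange property makes it independent of the dimension.

\begin{lemma}\label{smoothing}
Each $V_w$ is $M^\natural$-concave, and $|\partial_iV_w|\leq\beta$. Moreover, with $K=2\beta e^{2\beta/\sigma}$,
$$ \Var\big(\partial_iV_w(x)\big)\leq8\sigma^2,\qquad\sum_i|\partial_i\widetilde V(x)-\partial_i\widetilde V(x')|\leq K|x-x'|_1 $$
for all $x,x'\in\{0,1\}^n$.
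\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{cited}. If the coordinate $i$ is constant on the support of $\mu$, then $\partial_iV_w$ is identically $\beta$ or $-\beta$, and this coordinate has no effect on the others. We may therefore assume that there is no such coordinate.

For $p\in\R^n$, define the threshold
$$ \theta_i(p)=\max_{z:\,z_i=0}\Big(V(z)+\sum_{j\neq i}p_jz_j\Big)-\max_{z:\,z_i=1}\Big(V(z)+\sum_{j\neq i}p_jz_j\Big), $$
which does not depend on $p_i$. For almost every $p$, the finite values of $V(z)+p\cdot z$ are distinct. The two maxima above are then attained at unique points $z^0$ and $z^1$. The global maximizer $z(p)$ of $V(z)+p\cdot z$ equals $z^1$ if $p_i>\theta_i(p)$, and $z^0$ otherwise.

Apply \eqref{exchange} to $z^1$, $z^0$ and $i$. The two new points are admissible for the two maxima, and the sum of their values is not smaller. By uniqueness,
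\begin{equation}\label{swap}
z^0=z^1-e_i+e_j\quad\mbox{for some }j\in\{0,\dots,n\}\setminus\{i\}.
\end{equation}
Hence the continuous piecewise affine function $\theta_i$ satisfies $|\nabla\theta_i|\leq1$ almost everywhere.

Now let $p=w+\beta(2x-\one)$. Then $V_w(x)=\max_z(V(z)+p\cdot z)-\beta|x|_1$, and therefore
\begin{equation}\label{clip}
\partial_iV_w(x)=[w_i-\theta_i(p)]_\beta,
\end{equation}
where $[\cdot]_\beta$ is the projection onto $[-\beta,\beta]$. This is a $\sqrt2$-Lipschitz function of $w$. The law of $w$ has Poincar\'e constant $4\sigma^2$ (see \cite{BGL}), which gives the variance bound.

Next, let $\theta,\theta'$ be real numbers and let $\Theta$ be the open interval between them. Since $\log f$ is $\sigma^{-1}$-Lipschitz and $p_i=w_i\pm\beta$, the probability $\P(|w_i-a|<\beta)$ is at most $K$ times the density of $p_i$ at $a$. Thus
\begin{equation}\label{density}
\E\big|[w_i-\theta]_\beta-[w_i-\theta']_\beta\big|=\int_\Theta\P(|w_i-a|<\beta)\,da\leq K\,\P(p_i\in\Theta).
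\end{equation}

It is enough to prove the last claim when $x'=x+e_j$. In this case the term $i=j$ vanishes, and $p$ is replaced by $p'=p+2\beta e_j$. For $i\neq j$, the thresholds $\theta_i(p)$ and $\theta_i(p')$ are independent of $w_i$. Almost surely, $p_i$ lies between them exactly when $z_i(p)\neq z_i(p')$. By \eqref{clip} and \eqref{density},
$$ \sum_{i\neq j}|\partial_i\widetilde V(x)-\partial_i\widetilde V(x')|\leq K\,\E\big[\#\{i\neq j:z_i(p)\neq z_i(p')\}\big]. $$
Each of $z(p)$ and $z(p')$ is one of the two constrained maximizers associated with the coordinate $j$. By \eqref{swap}, the set on the right has at most one element.
\end{proof}

We use $\widetilde V$ to approximate the mean map $m$ by a map that is Lipschitz in $\ell^1$. For $y\in\R^n$, let $\tilde\pi(x)\propto e^{\widetilde V(x)+y\cdot x}$. Consider the Glauber dynamics in which each coordinate is resampled at rate $1$ from its conditional law under $\tilde\pi$, starting from the uniform measure. Let $\rho_s$ be its law at time $s$. For $s_0>0$, put
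$$ M(y)=\frac1{s_0}\int_0^{s_0}\bar\rho_s\,ds. $$

\begin{lemma}\label{glauber}
The map $M\colon\R^n\to[0,1]^n$ is smooth, and $|M(y)-M(y')|_1\leq s_0e^{Ks_0}|y-y'|_1$. Given $\eps,R>0$, one can choose $\beta,\sigma,s_0$, depending only on $\eps$ and $R$, so that
$$ |M(y)-m(y)|^2\leq\eps n\qquad\mbox{whenever }|y|_\infty\leq R. $$
\end{lemma}

\begin{proof}
The generator depends smoothly on $y$. Couple the dynamics for $y$ and $y'$ using the same clocks and optimally coupled updates. By Lemma \ref{smoothing}, the expected Hamming distance $\Delta(s)$ between them satisfies
\begin{equation}\label{gronwall}
\Delta'(s)\leq K\Delta(s)+|y-y'|_1,\qquad\Delta(0)=0.
\end{equation}
This gives the Lipschitz bound.

Let $|y|_\infty\leq R$ and $\pi_w(x)\propto e^{V_w(x)+y\cdot x}$, so that $\pi_w\in\M_n$. We have $V_w(x)\geq V(x)+w\cdot x$. Bounding the maximum in $V_w$ by a sum, we also have
$$ \sum_xe^{V_w(x)+y\cdot x}\leq(1+e^{R-\beta})^n\sum_ze^{V(z)+(y+w)\cdot z}. $$
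Hence $D(\mu^{y+w}\|\pi_w)\leq ne^{R-\beta}$. By Lemma \ref{indep} and \eqref{l2},
\begin{equation}\label{first}
\E|m(y)-\bar\pi_w|^2\leq4\sigma^2n+4ne^{R-\beta}.
\end{equation}

Along the dynamics, $\frac{d}{ds}D(\rho_s\|\tilde\pi)=-\mathcal I(\rho_s\|\tilde\pi)$, and $D(\rho_0\|\tilde\pi)\leq(\beta+R)n$. The conditional probabilities of $\pi_w$ and $\tilde\pi$ lie in $[\kappa,1-\kappa]$ with $\kappa=(1+e^{\beta+R})^{-1}$. By Lemma \ref{smoothing}, $\E[(c_i^{\pi_w}(x)-c_i^{\tilde\pi}(x))^2]\leq8\sigma^2$ for each $x$. Since $\rho_s$ does not depend on $w$, Lemmas \ref{indep} and \ref{mlsi} give
\begin{equation}\label{second}
\E|M(y)-\bar\pi_w|^2\leq\frac2{s_0}\int_0^{s_0}\E\big[D(\rho_s\|\pi_w)\big]\,ds\leq2C_\kappa\Big(\frac{\beta+R}{s_0}+8\sigma^2\Big)n.
\end{equation}
Combine \eqref{first} and \eqref{second}. Choose first $\beta$ large, which fixes $\kappa$, and then $\sigma$ small and $s_0$ large.
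\end{proof}

Let $\chi\colon\R\to[-R,R]$ be smooth, nondecreasing, $1$-Lipschitz and equal to the identity on $[-R/2,R/2]$. Then $|a-\chi(a)|\leq2a^2/R$. Apply $\chi$ to each coordinate of $y$ before applying $M$, use \eqref{l2}, and take $R$ large. We obtain, for every $\eta>0$, a constant $\Lambda=\Lambda(\eta)$ and a smooth map $\tilde m\colon\R^n\to[0,1]^n$ such that
\begin{equation}\label{approx}
|\tilde m(y)-\tilde m(y')|_1\leq\Lambda|y-y'|_1,\qquad|\tilde m(y)-m(y)|^2\leq\eta\sum_i(1+y_i^4).
\end{equation}

The next lemma says that most coordinates of such a map nearly depend on few variables. For Lebesgue measure on $[0,1]^N$ this is a theorem of Austin \cite{Au}, whose semigroup argument we adapt (see also \cite{Fr}, \cite{CEL}). We say that a measure satisfies $LS(A)$ if $\Ent(g^2)\leq2A\,\E|\nabla g|^2$ for all smooth $g$. This implies a Poincar\'e inequality with constant $A$.

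\begin{lemma}\label{junta}
For all $A,\Lambda,\eps>0$ there is $k_0$ with the following property. Let $Y\in\R^N$ have a smooth positive density $\rho$ with $\|\nabla^2\log\rho\|_{op}\leq A$. Assume that $\rho$, and its conditional laws given any set of coordinates, satisfy $LS(A)$. Let $G\colon\R^N\to\R^n$ be smooth and $\Lambda$-Lipschitz for the $\ell^1$ norms. Then there are sets $J_1,\dots,J_n\subset[N]$, with each $j$ in at most $k_0$ of them, such that
$$ \sum_i\E\big[\Var(G_i(Y)\mid Y_{J_i})\big]\leq\eps N. $$
\end{lemma}

\begin{proof}
Let $Q_\tau$ be the semigroup generated by $\Delta+\nabla\log\rho\cdot\nabla$, and let $r=1+e^{-2\tau/A}<2$. With norms taken with respect to $\rho$,
$$ \|g-Q_\tau g\|_2^2\leq\tau\,\E|\nabla g|^2,\qquad\|Q_\tau g\|_2\leq\|g\|_r,\qquad|\nabla Q_\tau g-Q_\tau\nabla g|\leq(e^{A\tau}-1)Q_\tau|\nabla g|. $$
The first inequality follows from the spectral theorem, and the second is Gross's theorem (see \cite{BGL}). The third holds because the Jacobian of the diffusion with respect to its starting point is within $e^{A\tau}-1$ of the identity in operator norm.

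Let $G_{ij}=\partial G_i/\partial y_j$, $a_{ij}=\E|G_{ij}(Y)|$ and $J_i=\{j:a_{ij}>\delta\}$. Since $\sum_i|G_{ij}|\leq\Lambda$, each $j$ lies in at most $\Lambda/\delta$ sets. Also $\sum_{i,j}a_{ij}\leq\Lambda N$ and $\sum_i|\nabla G_i|^2\leq\Lambda^2N$. The conditional Poincar\'e inequality, applied to $Q_\tau G_i$, gives
$$ \E\big[\Var(G_i\mid Y_{J_i})\big]\leq\big(2\tau+4A(e^{A\tau}-1)^2\big)\E|\nabla G_i|^2+4A\sum_{j\notin J_i}\|G_{ij}\|_r^2. $$
For $j\notin J_i$ we have $\|G_{ij}\|_r^2\leq\Lambda^2(a_{ij}/\Lambda)^{2/r}\leq\Lambda a_{ij}(\delta/\Lambda)^{2/r-1}$. The sum over $i$ is therefore at most
$$ \Lambda^2N\big(2\tau+4A(e^{A\tau}-1)^2+4A(\delta/\Lambda)^{2/r-1}\big). $$
Choose $\tau$ small, and then $\delta$ small.
\end{proof}

We apply this along Eldan's stochastic localization \cite{El}, in the form described in \cite{EM}. Let $X$ have law $\mu\in\M_n$, let $Z$ be an independent standard Brownian motion in $\R^n$, and put
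$$ Y_t=t\big(X-\tfrac12\one\big)+Z_t. $$
By Bayes' formula, the law of $X$ given $(Y_s)_{s\leq t}$ is $\mu^{Y_t}$. More generally, write $Y_{t,S}$ for the coordinates of $Y_t$ in $S$. The law of $X$ given $(Y_{s,S})_{s\leq t}$ is then $\mu^{(Y_{t,S},0)}$, and we denote its mean by $m^S(Y_t)$. By L\'evy's characterization, the innovation process
\begin{equation}\label{innov}
B_t=Y_t-\int_0^t\big(m(Y_s)-\tfrac12\one\big)\,ds
\end{equation}
is a standard Brownian motion.

\begin{lemma}\label{lsi}
For $t>0$, the density $\rho$ of $Y_t$ satisfies $\|\nabla^2\log\rho\|_{op}\leq1+1/t$. This density and all its conditional laws given a set of coordinates satisfy $LS(te^{2t})$.
\end{lemma}

\begin{proof}
We have $\nabla^2\log\rho(y)=\Cov(\mu^y)-I/t$. By \eqref{l2} and Gr\"onwall's lemma, equation \eqref{innov} defines $Y_t$ as a function of $B$ that is $\sqrt te^t$-Lipschitz for the Cameron-Martin norm. As in \cite{MS}, the Gaussian logarithmic Sobolev inequality gives $LS(te^{2t})$. The law of $Y_{t,S^c}$ given $Y_{t,S}=y_S$ is a marginal of the law of $Y_t$ built from $\mu^{(y_S,0)}\in\M_n$, so it satisfies the same inequality.
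\end{proof}

Call a family $(J_i)_{i\in[n]}$ of subsets of $[n]$ \emph{$k$-sparse} if each set has at most $k$ elements and each element lies in at most $k$ sets. The last two lemmas show that $B$ can be computed almost locally from $Y$, and $X$ almost locally from $B$. Put
$$ \mathcal E_j(t,S)=\E\big[(m_j(Y_t)-m_j^S(Y_t))^2\big]=\E\big[\Var(m_j(Y_t)\mid Y_{t,S})\big], $$
which is nonincreasing in $S$. Below, $C_T$ denotes constants depending only on $T$.

\begin{lemma}\label{encode}
For all $T,\gamma>0$ there is $k$ such that every $\mu\in\M_n$ admits a $k$-sparse family $(L_j)$ with
$$ \sum_j\mathcal E_j(t,L_j)\leq\gamma n\qquad\mbox{for all }t\in[0,T]. $$
\end{lemma}

\begin{proof}
Let $h,\eta\in(0,1)$, and let $s\leq t\leq s+h$. The variable $m_j^S(Y_t)$ is the projection of $m_j(Y_t)$ onto a $\sigma$-field for which $m_j^S(Y_s)$ is measurable. By \eqref{l2} and $\E|Y_t-Y_s|^2\leq2hn$, any family of sets satisfies
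$$ \sum_j\mathcal E_j(t,L_j)\leq4hn+2\sum_j\mathcal E_j(s,L_j). $$
It thus suffices to consider the times $s\in h\Z\cap[0,T]$, and $\mathcal E_j(0,\cdot)=0$.

At each positive such time, apply Lemmas \ref{junta} and \ref{lsi}, with error $\eta$, to the map $\tilde m$ of \eqref{approx}. Let $L_j$ be the union of the sets obtained for the coordinate $j$. Since $\E[Y_{s,i}^4]\leq C_T$, we get $\sum_j\mathcal E_j(s,L_j)\leq C_T\eta n$ at all these times. Each element lies in at most $k_1=k_1(T,h,\eta)$ of the sets, so at most $k_1n/k$ of them have more than $k$ elements. Replacing those by the empty set adds at most $k_1n/k$ to the sum. Choose $h$ and $\eta$ small, and then $k\geq k_1$ large.
\end{proof}

\begin{lemma}\label{decode}
For every $\eps>0$ there are $T,N,k$ with the following property. Let $h=T/N$, $\xi_r=B_{rh}-B_{(r-1)h}$ and $\xi=(\xi_{r,j})_{r\leq N,\,j\leq n}$. Every $\mu\in\M_n$ admits a $k$-sparse family $(J_i)$ and functions $g_i\colon\R^{Nn}\to[0,1]$ such that $g_i$ depends only on the $\xi_{r,j}$ with $j\in J_i$, is $k$-Lipschitz for the $\ell^1$ norm, and
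$$ \sum_i\E|X_i-g_i(\xi)|\leq\eps n. $$
\end{lemma}

\begin{proof}
Fix $T\geq1$ with $T^{-1/2}\leq\eps/2$. Take $h\leq1$, and $\tilde m$ as in \eqref{approx}. Define
$$ U_0=0,\qquad U_{r+1}=U_r+h\big(\tilde m(U_r)-\tfrac12\one\big)+\xi_{r+1}. $$
Since $|U_{r,i}|\leq T+|B_{rh,i}|$, we have $\E[U_{r,i}^4]\leq C_T$. Put $\delta_r=(\E|Y_{rh}-U_r|^2)^{1/2}$. For $s\in[rh,(r+1)h]$, compare $m(Y_s)$ successively with $m(Y_{rh})$, $m(U_r)$ and $\tilde m(U_r)$. By \eqref{l2}, \eqref{approx} and \eqref{innov},
$$ \delta_{r+1}\leq(1+h)\delta_r+h\sqrt{2hn}+h\sqrt{C_T\eta n}. $$
Hence $\delta_N\leq Te^T(\sqrt{2h}+\sqrt{C_T\eta})\sqrt n$. Note that $\Lambda$ does not appear in this bound. Fix $N$ and $\eta$ so that $\delta_N\leq\eps\sqrt n/4$.

The map $\xi\mapsto U_N$ is smooth and $e^{\Lambda T}$-Lipschitz for the $\ell^1$ norms, and the entries of $\xi$ are independent Gaussian variables of variance $h$. Apply Lemma \ref{junta}, and project the resulting subsets of $[N]\times[n]$ to $[n]$. As in the previous proof, replace the sets that are too large by the empty set, each at a cost $\Var(U_{N,i})\leq C_T$. For $k$ large in terms of $\eps$, this gives a $k$-sparse family $(J_i)$ such that the functions $G_i=\E[U_{N,i}\mid(\xi_{r,j})_{r\leq N,\,j\in J_i}]$ satisfy $\E|U_N-G|^2\leq\eps^2n/16$. By independence, each $G_i$ is $e^{\Lambda T}$-Lipschitz, and we may assume $k\geq e^{\Lambda T}$.

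Let $g_i$ be the projection of $G_i/T+1/2$ onto $[0,1]$. Since $X_i=(Y_{T,i}-Z_{T,i})/T+1/2$,
$$ \sum_i\E|X_i-g_i(\xi)|\leq\frac n{\sqrt T}+\E|Y_T-G|_1\leq\eps n. \qedhere $$
\end{proof}

\section{Main results and proofs}\label{3}

Our first theorem compares the Wasserstein distance with the weak distances $d_k$. The idea is that Lemma \ref{decode} is a statement about the local joint laws of $X$ and $B$, and that by Lemma \ref{encode} these laws are almost determined by small marginals of $\mu$. The functions $g_i$ built for $\mu$ therefore also work for $\nu$. This is an approximate version of the principle that uniqueness in law and existence of a strong solution imply pathwise uniqueness \cite{Ch}. The innovation process was used as a source of independent labels by Nam, Sly and Zhang \cite{NSZ}.

\begin{theorem}\label{main}
For every $\eps>0$ there is $k$ such that, for all $n$ and all $\mu,\nu\in\M_n$,
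$$ d_k(\mu,\nu)\leq W_1(\mu,\nu)\leq k\,d_k(\mu,\nu)+\eps n. $$
\end{theorem}

\begin{proof}
Only the upper bound needs a proof. Objects built from $\nu$ carry a prime. Apply Lemma \ref{decode} to $\mu$ with error $\eps/4$, and let $T,N,k_1,(J_i),(g_i)$ be the result. Choose $\gamma$ so that $2k_1^2T\sqrt\gamma\leq\eps/2$. Lemma \ref{encode} gives $k_2$-sparse families $(L_j)$ for $\mu$ and $(L_j')$ for $\nu$. The sets
$$ S_i=\{i\}\cup J_i\cup\bigcup_{j\in J_i}(L_j\cup L_j') $$
form a $k_3$-sparse family, with $k_3=1+k_1+2k_1k_2$. Put $\alpha_i=d_{LP}(\mu_{S_i},\nu_{S_i})$.

Fix $i$ and write $S=S_i$. For a continuous path $y$ in $\R^S$, for $j\in J_i$ and $r\leq N$, let
$$ \zeta_{r,j}(y)=y_{rh,j}-y_{(r-1)h,j}-\int_{(r-1)h}^{rh}\big(m_j^S(y_t)-\tfrac12\big)\,dt. $$
Define $\zeta'$ in the same way from $\nu$. We pass from $\mu$ to $\nu$ in four steps.

First, by \eqref{innov}, the Lipschitz property of $g_i$, and the inclusions $L_j\subset S$ for $j\in J_i$,
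\begin{equation}\label{s1}
\E|g_i(\xi)-g_i(\zeta(Y))|\leq k_1\sum_{j\in J_i}\int_0^T\sqrt{\mathcal E_j(t,L_j)}\,dt.
\end{equation}

Second, the laws of $(X_S,Y_{\cdot,S})$ and $(X_S',Y_{\cdot,S}')$ are obtained from $\mu_S$ and $\nu_S$ through the same Markov kernel. Hence
\begin{equation}\label{s2}
\E|X_i'-g_i(\zeta(Y'))|\leq\E|X_i-g_i(\zeta(Y))|+\alpha_i.
\end{equation}

Third, fix $t>0$ and $j\in S$. Let $P(b,y)$ and $P'(b,y)$ be the joint densities of $(X_j,Y_{t,S})$ and $(X_j',Y_{t,S}')$. Write $a=m_j^S(y)$, and let $a'$ be the corresponding function for $\nu$. Since $(1-a)P(1,y)=aP(0,y)$,
$$ \E|(a'-a)(Y'_{t,S})|=\int\big|(1-a)(P'-P)(1,y)-a(P'-P)(0,y)\big|\,dy\leq2\alpha_i. $$
It follows that
\begin{equation}\label{s3}
\E|g_i(\zeta(Y'))-g_i(\zeta'(Y'))|\leq2k_1^2T\alpha_i.
\end{equation}

Fourth, $\E|g_i(\xi')-g_i(\zeta'(Y'))|$ is bounded as in \eqref{s1}, with $\mathcal E_j'(t,L_j')$ in place of $\mathcal E_j(t,L_j)$.

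Each $j$ lies in at most $k_1$ of the sets $J_i$. By the Cauchy-Schwarz inequality, the sum over $i$ of the right-hand side of \eqref{s1} is at most $k_1^2T\sqrt\gamma\,n$, and the same holds for $\nu$. Together with \eqref{s2} and \eqref{s3}, this gives
$$ \sum_i\E|X_i'-g_i(\xi')|\leq\sum_i\E|X_i-g_i(\xi)|+\frac{\eps n}2+(1+2k_1^2T)\sum_i\alpha_i. $$
The vectors $\xi$ and $\xi'$ have the same Gaussian law, so $(X,\xi)$ and $(X',\xi')$ can be coupled with $\xi=\xi'$. Therefore
$$ W_1(\mu,\nu)\leq\eps n+(1+2k_1^2T)\sum_i\alpha_i. $$
Each $S_i$ meets fewer than $k_3^2$ of the other sets. A greedy coloring splits the family into at most $k_3^2$ families of disjoint sets, so $\sum_i\alpha_i\leq k_3^2\,d_{k_3}(\mu,\nu)$. Since $d_k$ is nondecreasing in $k$, any integer $k\geq(1+2k_1^2T)k_3^2$ has the required property.
\end{proof}

\begin{remark}
No fixed $k$ works for all $\eps$. On $k+1$ coordinates, let $\mu(x)=\phi(|x|_1)$ with $\phi$ positive and strictly log-concave, and let $\nu(x)=\mu(x)+c(-1)^{|x|_1}$. For small $c>0$, both measures lie in $\M_{k+1}$ and they have the same proper marginals. Their tensor powers satisfy $d_k=0$, while $W_1\geq d_{k+1}$ grows linearly in $n$.
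\end{remark}

\begin{remark}
Theorem \ref{main} extends to measures on $\{0,\dots,b\}^n$ of the form $e^{V(x)}\prod_i\binom b{x_i}$ with $V$ $M^\natural$-concave, the constant $k$ now depending also on $b$. For $n=1$ these are the ultra log-concave laws of order $b$. To see this, replace each $x_i$ by a uniformly chosen block of $b$ bits with sum $x_i$. The resulting measure satisfies \eqref{exchange}: exchange inside a block when this is possible, and use \eqref{exchange} for $V$ otherwise. This operation does not decrease $W_1$, and it multiplies $d_k$ by at most $kb$, by the coloring argument above. We do not know whether the binomial factors can be removed.
\end{remark}

The next result turns to entropy and Kullback-Leibler divergence. As in \cite{MP}, an upper bound on the divergence requires a condition on the reference measure.

\begin{theorem}\label{entropy}
For all $\eps,\beta>0$ there is $k$ such that, for all $n$ and all $\mu,\nu\in\M_n$,
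$$ |H(\mu)-H(\nu)|\leq k\,d_k(\mu,\nu)+\eps n. $$
If moreover $\nu$ has full support and $|\partial_i\log\nu|\leq\beta$ for all $i$, then
$$ D(\mu\|\nu)\leq k\,d_k(\mu,\nu)+\eps n. $$
\end{theorem}

\begin{proof}
There is $C_\eps$ with $h_2(u)\leq\eps/2+C_\eps u$ on $[0,1]$. Under the additional assumption,
$$ D(\mu\|\nu)=H(\nu)-H(\mu)+\E_\nu[\log\nu]-\E_\mu[\log\nu]\leq|H(\mu)-H(\nu)|+\beta W_1(\mu,\nu). $$
Both claims follow from \eqref{known} and Theorem \ref{main}, applied with error $\eps/(2C_\eps+2\beta)$.
\end{proof}

\begin{remark}
In particular, the number of bases of a matroid on $n$ elements is determined up to a factor $e^{\eps n}$ by the marginals of a uniform basis on boundedly many elements, known to a precision that depends only on $\eps$.
\end{remark}

\begin{remark}
In the other direction, Lemma \ref{lsi}, the Otto-Villani theorem (see \cite{BGL}) and data processing show that $Y_T$ and $Y_T'$ can be coupled with $\E|Y_T-Y_T'|^2\leq2Te^{2T}D(\mu\|\nu)$. Hence, for all $T>0$,
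$$ W_1(\mu,\nu)\leq\frac{2n+e^T\sqrt{2nD(\mu\|\nu)}}{\sqrt T}. $$
This is a weak form of known concentration results \cite{CGM}. Thus, for sequences $\mu_n,\nu_n\in\M_n$ with $|\partial_i\log\nu_n|$ uniformly bounded, the following are equivalent: $d_k=o(n)$ for every $k$; $W_1=o(n)$; and $D(\mu_n\|\nu_n)=o(n)$.
\end{remark}

There are doubly exponentially many matroids on $[n]$ \cite{Kn}. At Wasserstein distance $\eps n$, however, the class $\M_n$ is small and its members have a simple description.

\begin{theorem}\label{small}
For every $\eps>0$ there is $C$ such that the following holds for all $n\geq2$.
\begin{enumerate}
\item[(a)] Every $\mu\in\M_n$ is within $W_1$-distance $\eps n$ of the law of a random vector in $\{0,1\}^n$ each of whose coordinates is a function of at most $C$ variables from a common independent family.
\item[(b)] There is an estimator $\hat\mu$, based on at most $C\log n$ independent samples, such that $W_1(\hat\mu,\mu)\leq\eps n$ with probability at least $1-1/n$, for every $\mu\in\M_n$.
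\item[(c)] The set $\M_n$ is covered by at most $n^{Cn}$ balls of $W_1$-radius $\eps n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), round the functions $g_i$ of Lemma \ref{decode} to the nearest integer. This at most doubles the error.

For (b), let $k$ be given by Theorem \ref{main} for $\eps/2$, and let $\delta=\eps/(4k)$. At most $n^k2^{2^k}$ events depend on at most $k$ coordinates. By Hoeffding's inequality, $O_\eps(\log n)$ samples estimate all their probabilities within $\delta$, with probability at least $1-1/n$. Let $\hat\mu$ be a member of $\M_n$, chosen by a fixed rule, that agrees within $\delta$ with all the empirical frequencies whenever such a member exists. On the above event, $d_k(\hat\mu,\mu)\leq2\delta n$, and hence $W_1(\hat\mu,\mu)\leq\eps n$.

For (c), note that this estimator takes at most $2^{Cn\log n}$ values.
\end{proof}

\begin{remark}
For $\eps<1/16$, the orders $\log n$ in (b) and $n\log n$ in the exponent of (c) are optimal. For $n$ even, associate with a perfect matching of $[n]$ the uniform measure on the sets containing one element of each pair. If two matchings share at most $n/4$ pairs, then $W_1\geq d_2\geq n/8$. A given matching shares more pairs with at most $2^{n/2}n^{n/4}$ matchings. For large $n$, there are thus $n^{n/5}$ measures in $\M_n$ at mutual distance at least $n/8$, while each sample carries only $n$ bits. A logarithmic sample size is also known to suffice for Gaussian measures with nonnegative partial correlations and correlations bounded away from $1$, in a normalized divergence \cite{SGJ}.
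\end{remark}

A polynomial with nonnegative coefficients is \emph{strongly log-concave} if it and all its nonzero partial derivatives are log-concave on the positive orthant. By Lemma \ref{cited}, $F_\mu$ has this property for $\mu\in\M_n$, and Lemmas \ref{indep}, \ref{mlsi} and \ref{lsi} use nothing more. The next result shows that the comparison of distances does need more.

\begin{theorem}\label{counter}
There are $c>0$ and, for each large $n$ that is a power of $2$, a measure $\mu$ on $\{0,1\}^n$ with strongly log-concave generating polynomial such that, $\nu$ being the uniform measure,
$$ d_k(\mu,\nu)=o(n)\ \mbox{ for every }k,\qquad H(\nu)-H(\mu)\geq cn,\qquad W_1(\mu,\nu)\geq cn. $$
\end{theorem}

\begin{proof}
Let $n=2d$, and let $A$ be a $d\times d$ orthogonal matrix with entries $\pm d^{-1/2}$. Write $2x-\one=(s,s')$ with $s,s'\in\{-1,1\}^d$, and $u=As$. For a small absolute constant $a>0$, put
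$$ \mu(x)=2^{-d}\prod_{l=1}^d\frac{e^{as_l'u_l}}{2\cosh(au_l)}. $$
Thus $s$ is uniform and, given $s$, the $s_l'$ are independent with means $\tanh(au_l)$. Fix $k$. By the central limit theorem, any $k$ coordinates of $u$ are asymptotically independent standard Gaussian variables, also conditionally on any $k$ coordinates of $s$, and uniformly over all these choices. Since $\tanh$ is odd, $d_k(\mu,\nu)=o(n)$. Also $H(\nu)-H(\mu)\geq\frac12\sum_l\E[\tanh^2(au_l)]$, which is of order $n$. The bound on $W_1$ follows from \eqref{known}.

It remains to check strong log-concavity. Fix $x$. For distinct $i,j$ with $x_i=x_j=0$, let $\Gamma_{ij}=\partial_i\partial_j\log\mu(x)$, and let $\Gamma_{ii}=0$. The block of $\Gamma$ indexed by $(s',s')$ vanishes, and the block $(s',s)$ is a submatrix of $4aA$. Let $\varphi(t)=\log\cosh(at)$. By Taylor's formula and $A_{li}^2=1/d$, the off-diagonal entries of the block $(s,s)$ equal
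$$ -4\sum_lA_{li}A_{lj}\varphi''(u_l)-\frac4d(v_i+v_j)+O\Big(\frac ad\Big),\qquad v=A^T\big(\varphi'''(u_l)\big)_l. $$
As $|\varphi''|=O(a)$ and $|v|=O(a\sqrt d)$, we obtain $\|\Gamma\|_{op}=O(a)$. Since $\sum_j\Gamma_{ij}^2\leq\|\Gamma\|_{op}^2$, the matrix $E=(e^{\Gamma_{ij}}-1)$ also has norm $O(a)$. Choose $a$ so that this norm is at most $1$.

The polynomial $P_N$ of \eqref{PN} has $M$-convex support. Up to a positive rescaling of the variables, each of its nonzero derivatives of degree two has Hessian
$$ \begin{pmatrix}1&\one^T\\ \one&\one\one^T+E-I\end{pmatrix} $$
for some $x$. This matrix has exactly one positive eigenvalue, because the Schur complement $E-I$ is negative semidefinite. By \cite[Theorem 2.25]{BH}, $P_N$ is Lorentzian, hence strongly log-concave. Let $N\to\infty$ as in Lemma \ref{cited}.
\end{proof}

We end with an application of Lemma \ref{glauber} to graphs. A sequence of finite simple graphs of bounded degree is Benjamini-Schramm convergent if, for each $r$, the law of the ball of radius $r$ around a uniform vertex converges. Write $|G|$ for the number of vertices of $G$ and $\rk$ for the rank function of its cycle matroid. The analogue of the next statement for spanning trees is Lyons's theorem \cite{Ly}. For forests in regular graphs of large girth, the limit was found by Bencs and Csikv\'ari \cite{BC}.

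\begin{theorem}\label{graphs}
Let $v>0$ and $0<q\leq1$. Along every Benjamini-Schramm convergent sequence of finite simple graphs $G$ of bounded degree, both
$$ \frac1{|G|}\log\sum_{S\subset E(G)\ \mathrm{forest}}v^{|S|}\qquad\mbox{and}\qquad\frac1{|G|}\log\sum_{S\subset E(G)}v^{|S|}q^{-\rk(S)} $$
converge.
\end{theorem}

\begin{proof}
Let $n=O(|G|)$ be the number of edges. Let $\mu\in\M_n$ be uniform on forests in the first case, and proportional to $q^{-\rk(S)}$ in the second. The logarithm of the sum equals $\int_{-\infty}^{\log v}|m(t\one)|_1\,dt$, and $|m(t\one)|_1\leq ne^t/q$. By dominated convergence and Lemma \ref{glauber}, it suffices to prove that $|M(t\one)|_1/|G|$ converges for fixed $t,\beta,\sigma,s_0$.

For an edge $i$ and $p\in\R^n$, let $b_i(p)$ be the maximum, over paths that join the endpoints of $i$ and avoid $i$, of the smallest weight $p_j$ on the path. Put $b_i=-\infty$ if there is no such path. By the greedy algorithm, the threshold $\theta_i$ of Lemma \ref{smoothing} is the projection of $b_i$ onto $[0,\infty)$ in the first case, and onto $[\log q,0]$ in the second. For $r\geq2$, define $b_i^r\geq b_i$ and $\theta_i^r\geq\theta_i$ in the same way, after identifying all vertices at distance at least $r$ from $i$. These quantities depend only on the weighted ball of radius $r$ around $i$, and not on $p_i$.

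Suppose that the weights are distinct, and add the edges in order of decreasing weight. If $\theta_i<p_i<\theta_i^r$, then $b_i<p_i<b_i^r$, so the edge $i$ merges two components that both have at least $r$ vertices. This happens for at most $|G|/r$ edges. With $p=w+\beta(2x-\one)$, formulas \eqref{clip} and \eqref{density} give, for every $x$,
$$ \sum_i\Big|\partial_i\widetilde V(x)-\E\big[[w_i-\theta_i^r(p)]_\beta\big]\Big|\leq\frac{K|G|}r. $$
Define $M^r$ like $M$, using these local expectations in place of $\partial_i\widetilde V$ in the update probabilities. The coupling used for \eqref{gronwall} gives $|M-M^r|_1\leq s_0e^{Ks_0}K|G|/r$.

The dynamics defining $M^r$ has finite range and bounded rates, and it runs for a bounded time on a graph of bounded degree. By finite speed of propagation, $M_i^r(t\one)$ is uniformly approximated by functions of balls of bounded radius around $i$. Hence $|M^r(t\one)|_1/|G|$ converges along the sequence. Letting $r\to\infty$ completes the proof.
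\end{proof}

\end{document}
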